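\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\hub}{\mathrm{hub}}
\newcommand{\smax}{\mathrm{smax}}
\newcommand{\clip}{\mathrm{clip}}

\title{On the Query Complexity of Prior-Guided Zeroth-Order Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeroth-order (ZO) methods are often supplied with a prior, a cheap direction correlated with the gradient. If its squared cosine with the gradient is at least $D$, the PRGF and PARS algorithms studied by Cheng, Wu and Zhu minimize a convex function on $\R^d$ with condition number $\kappa$ in about $\kappa/D$ and $\sqrt{\kappa d/D}$ queries. The first rate is not accelerated, and the second depends on the dimension. We prove that this trade-off is unavoidable. For $D\le c/\log^2 d$ and $\kappa\le\min\{(dD)^3,d^{3/2}D\}$, the minimax query complexity is $\min\{\kappa/D,\sqrt{\kappa d/D}\}$ up to logarithmic factors. For $D$ up to a small constant, the same holds up to a further factor $d^{O(\sqrt D)}$. The lower bound covers all randomized algorithms, with exact function values and exact directional derivatives. We also show that a small ensemble of priors need not permit acceleration even when it is known everywhere in advance. The proofs use convex functions that hide a long key while their gradients stay correlated with a few public directions.
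\end{abstract}

\section{Introduction}

Zeroth-order (ZO) optimization is needed whenever an objective can be evaluated but not differentiated, as in black-box attacks on classifiers \cite{ilyas} and in policy search \cite{salimans}. Its cost is measured in queries, and its weakness is the dimension $d$. On a smooth strongly convex function with condition number $\kappa$, random search and accelerated random search use about $d\kappa$ and $d\sqrt\kappa$ queries \cite{nesterov}.

A popular remedy is to guide the search by a prior, such as an earlier gradient estimate \cite{ilyas,meier} or the gradient of a surrogate model \cite{guided,cheng2019,hints}. Cheng, Wu and Zhu \cite{cheng2021} developed its convergence theory for convex objectives. If the squared cosine between prior and gradient is at least $D$, their results give about $\kappa/D$ queries for the prior-guided random gradient-free method (PRGF) and $\sqrt{\kappa d/D}$ for prior-guided accelerated random search (PARS). A random direction has $D\approx1/d$, so PRGF simply replaces $d$ by $1/D$. The same replacement in the accelerated rate would give $\sqrt\kappa/D$, but PARS reaches only the geometric mean of $\sqrt\kappa/D$ and $d\sqrt\kappa$. Two questions remain: \emph{how many queries can a prior of given quality save?} and \emph{since priors are cheap, can an algorithm save more by exploring them thoroughly?}

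The lower bounds we know of treat the two sources of information separately. Without a prior, Wu et al.\ \cite{wu} show that deterministic algorithms need $\Omega(d\min\{\sqrt\kappa,(d/\log d)^{1/3}\})$ exact values, and Zhang et al.\ \cite{zhang} treat randomized algorithms on nonsmooth functions. On the other side, one directional derivative turns a prior into a gradient estimate of relative error $\sqrt{1-D}$. For such estimates, Vasin and Gasnikov \cite{vasin} prove a lower bound of order $(\kappa/D)^{1-\Theta(\sqrt D)}$. This is the closest earlier result. It applies to methods that stay in the span of the estimates, so it excludes the random directions that PRGF and PARS probe. It cannot hold for general methods when $\kappa$ is large relative to $d$, since PARS then beats it.

In this paper, we prove that every randomized algorithm needs
\begin{align}\label{eq:intro}
\frac{1}{d^{O(\sqrt D)}\log^{O(1)}d}\;\min\Big\{\frac\kappa D,\ \sqrt{\frac{\kappa d}{D}},\ d\kappa^{1/3},\ d^{5/4}\Big\}
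\end{align}
queries. The first two terms are the rates of PRGF and PARS, and the last two limit the range of $\kappa$ in which the bound is tight. To our knowledge, this is the first lower bound that matches the joint dependence of prior-guided ZO optimization on $\kappa$, $d$ and $D$.

First, we give a general way to handle exact values. An exact reply can contain infinitely many bits, but we show that after a tiny random perturbation of the objective it acts like $O(\log d)$ bits.

Then, we construct \emph{locks}. These are convex functions that hide an $n$-bit key, with condition number about $n$. At each point, a short public list contains a good prior for every key, so revealing that prior says little about the key. Locks already answer the second question: PRGF can be nearly optimal even when the priors are free.

Finally, to match PARS we need a bound larger than $d$, although $d$ queries reveal a whole gradient. We therefore build a chain of hidden directions and guard each with its own lock. Passing one link takes about $d$ queries, whether the algorithm opens the lock or measures the direction.

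\section{Setups}\label{sec:2}

\paragraph{Assumptions on the problem class}
The objective $f:\R^d\to\R$ is $L$-smooth and $\tau$-strongly convex, with $L$ and $\tau$ known and $L/\tau\le\kappa$. Its minimum is $f^*$. A \emph{prior of quality $D$} is a map $p:\R^d\to\Sp^{d-1}$ with
\begin{align}\label{eq:prior}
\nabla f(z)^\top p(z)\ge\sqrt D\,\|\nabla f(z)\|\qquad\text{for all }z\in\R^d.
\end{align}
Thus the prior is fixed before the algorithm runs, is valid everywhere and has the correct sign. Each of these requirements makes a lower bound stronger.

\paragraph{Prior-guided oracle}
A query is a pair $(z,v)\in\R^d\times\Sp^{d-1}$, and its reply is $(f(z),\nabla f(z)^\top v,p(z))$. Algorithms may be randomized and adaptive, with unlimited memory and computation. In particular they may form any historical prior from earlier replies. An output $\hat z$ has \emph{accuracy $\varepsilon$} if $f(\hat z)-f^*\le\varepsilon(f(0)-f^*)$. Let $Q(d,\kappa,D,\varepsilon)$ be the least number of queries with which some algorithm reaches accuracy $\varepsilon$ with probability at least $2/3$ on every pair $(f,p)$. The known upper bound is the following.

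\begin{proposition}[From \cite{cheng2021}; see Appendix~\ref{sec:A}]\label{prop:upper}
For $d\ge2$ and $\varepsilon\le1/3$, the better of PRGF and PARS gives
$Q(d,\kappa,D,\varepsilon)\le C\min\{\kappa/D,\sqrt{\kappa d/D}\}\log(1/\varepsilon)$.
\end{proposition}

\paragraph{Notation}
We write $\overline v=v/\|v\|$, and omit $\overline v$ from any list if $v=0$. The letters $c$ and $C$ denote small and large absolute constants, and $\poly$ denotes a quantity $d^{O(1)}$. All maps and algorithms are Borel. The loss in our lower bounds is
\[
\Gamma:=d^{C\sqrt D}\log^Cd,
\]
which is polylogarithmic when $D\le1/\log^2d$. For $a>0$ we use the Huber function and the smoothed maximum,
\[
\hub_a(r):=\max_{0\le\lambda\le1}\Big(\lambda r-\frac a2\lambda^2\Big),\qquad
\smax_a(u):=\max_{\lambda\ge0,\ \sum_i\lambda_i=1}\Big(\lambda^\top u-\frac a2\|\lambda\|^2\Big).
\]

\section{Lower-bound framework and optimality of PRGF}\label{sec:3}

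\subsection{The framework and general analysis}

A hard instance is described by secrets $\omega=(\omega_1,\dots,\omega_S)$, which are to be discovered in order. The next lemma allows us to count bits in spite of exact replies.

\begin{lemma}[Proof in Appendix~\ref{sec:B1}]\label{lem:bits}
For each $A\ge1$ there is $c_A>0$ such that the following holds for all large $d$. There is a random $C^2$ function $\xi$ on $\R^d$ such that
\begin{align}\label{eq:small}
|\xi|,\ \|\nabla\xi\|,\ \|\nabla^2\xi\|\le d^{-A}\quad\text{everywhere}
\end{align}
with probability at least $0.99$, and which has the following property.

Let $S,K\le d$, and let $\omega$ be random and independent of $\xi$. Let $\Xi_\omega$ be a $C^2$ function with $d^A$-Lipschitz Hessian that vanishes for $\|z\|\ge d^A$, and let $p_\omega$ be a vector field. For each $s\le S$ and $z\in\R^d$, let $M_s(z)$ and $M_s'(z)$ be events determined by $\omega$, with
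\[
\Pr(M_s(z)\mid\omega_{<s})\le e^{-K},\qquad \Pr(M_s'(z)\mid\omega_{\le s})\le d^{-3}.
\]
Call $z$ \emph{$s$-typical} if neither event occurs. Assume that whenever $z$ is $s$-typical,
\begin{enumerate}[(i)]
\item $(\Xi_\omega(z),\nabla\Xi_\omega(z),p_\omega(z))$ equals a fixed function of $(s,z,\omega_{\le s})$;
\item $p_\omega(z)$ lies in a list of at most $d^A$ vectors determined by $(s,z,\omega_{<s})$.
\end{enumerate}
Let an algorithm make $S$ consecutive batches of $N=\lfloor c_AK/\log d\rfloor$ fully adaptive queries to the pair $(\Xi_\omega+\xi,p_\omega)$. Then with probability at least $0.9$, for every $s$, all points queried in batch $s$ are $s$-typical.
\end{lemma}

\noindent\textit{Sketch of the proof}. We expand $\Xi_\omega$ in localized polynomials at all scales, as in Whitney's extension method \cite{whitney}, and add Gaussian noise to the coefficients. Only polynomially many terms per scale are nonzero at any point. Hence the new part of each reply has signal-to-noise ratio $d^{O(1)}$, however close together the queries are.

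\begin{remark}\label{rem:change}
The conclusion still holds if we change the replies at points that are $s$-typical for no $s$. Indeed, the two runs make the same queries up to and including the first such point.
\end{remark}

\subsection{Locks and white-box priors}

\begin{lemma}[Locks; proof in Appendix~\ref{sec:B2}]\label{lem:lock}
Let $n\ge1$, $0<\beta\le1/4$, $\rho:=18n^\beta/\beta$ and $t_0:=1/(100\rho^3n)$. There are convex functions $h_\sigma:\R^{256n}\to[0,\infty)$, indexed by keys $\sigma\in\{0,1\}^n$, that are $\rho$-Lipschitz and $\rho^2$-smooth, with $h_\sigma(0)\le\rho n/3$. For each $y$ there are a guess $\hat\sigma(y)$ and a list $\mathcal P(y)$ of at most $C\log(\rho+\|y\|)$ unit vectors, neither depending on $\sigma$, such that:
\begin{enumerate}[(a)]
\item if $\sigma\ne\hat\sigma(y)$, then $\|\nabla h_\sigma(y)\|\ge1$;
\item if $\|\nabla h_\sigma(y)\|\ge1$ and $0\le t\le t_0$, then some $p\in\mathcal P(y)$ satisfies
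\[
p^\top(\nabla h_\sigma(y)+ty)\ge\frac{\beta}{400}\big(\|\nabla h_\sigma(y)\|+t\|y\|\big).
\]
\end{enumerate}
\end{lemma}

\noindent\textit{Sketch of the proof}. A key selects a path of orthonormal vectors in a binary tree. The lock is a steep valley around their span, and the floor of the valley descends through the vectors one at a time. Away from the floor, a good prior is the direction in which $y$ has left it, and $y$ determines this direction up to a few choices. On the floor, a good prior uses only the next vector on the path, for which there are two choices.

\medskip
We use $B$ locks in parallel. For $y=(y^1,\dots,y^B)$ and $\sigma=(\sigma^1,\dots,\sigma^B)\in\{0,1\}^{nB}$, let
\begin{align}\label{eq:H}
H_\sigma(y):=\frac1B\sum_{b=1}^Bh_{\sigma^b}(\sqrt B\,y^b),\qquad
\hat\sigma(y):=\big(\hat\sigma(\sqrt B\,y^b)\big)_{b\le B}.
\end{align}
This function is again $\rho$-Lipschitz and $\rho^2$-smooth, with $H_\sigma(0)\le\rho n/3$.

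As a first application, consider $k$ priors that can be evaluated for free, as with an ensemble of white-box surrogates.

\begin{theorem}[White-box priors; proof in Appendix~\ref{sec:B4}]\label{thm:white}
Let $d,\kappa\ge C$, $1/d\le D\le c$ and $k\ge C\log d$. There are maps $p_1,\dots,p_k:\R^d\to\Sp^{d-1}$ with the following property. Consider the objectives with condition number at most $\kappa$ such that, at every $z$, the projection of $\nabla f(z)$ onto $\operatorname{span}\{p_1(z),\dots,p_k(z)\}$ has squared norm at least $D\|\nabla f(z)\|^2$. Any randomized algorithm that reaches accuracy $d^{-3}$ on all of them with probability $2/3$ needs at least $\lfloor\min\{k\kappa,d\}/\Gamma\rfloor$ queries of $(f(z),\nabla f(z)^\top v)$, even if it knows the maps $p_i$ completely.
\end{theorem}

PRGF with $k$ priors solves these problems in $O((k\kappa/D)\log d)$ queries. For $D=c/\log^2d$ and $k\kappa\le d$ it is therefore optimal up to logarithmic factors, although it looks at the priors only along its own path.

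\begin{remark}
A single map satisfying Eq.~\eqref{eq:prior} determines the minimizer. If it is a prior for both $f_1$ and $f_2$, then at the minimizer of $f_1+f_2$ the two gradients are opposite, so both vanish. This is why the oracle in Section~\ref{sec:2} reveals such a prior only at queried points.
\end{remark}

\section{Extension to chains of locks and optimality of PARS}\label{sec:4}

We now state the main result.

\begin{theorem}[Proof in Appendix~\ref{sec:C3}]\label{thm:main}
For $d,\kappa\ge C$, $1/d\le D\le c$ and $\varepsilon\le1/3$,
\[
Q(d,\kappa,D,\varepsilon)\ge\Big\lfloor\frac1\Gamma\min\Big\{\frac\kappa D,\ \sqrt{\frac{\kappa d}{D}},\ d\kappa^{1/3},\ d^{5/4}\Big\}\Big\rfloor.
\]
\end{theorem}

Together with Proposition~\ref{prop:upper}, this determines the minimax rate.

\begin{corollary}\label{cor:tight}
If in addition $D\le c/\log^2d$, then up to factors polynomial in $\log d$ and $\log(1/\varepsilon)$,
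\[
Q(d,\kappa,D,\varepsilon)\asymp
\begin{cases}
\kappa/D,&\kappa\le dD\qquad\text{(attained by PRGF)},\\
\sqrt{\kappa d/D},&dD\le\kappa\le\min\{(dD)^3,d^{3/2}D\}\qquad\text{(attained by PARS)}.
\end{cases}
\]
\end{corollary}

For example, take $D=c/\log^2d$ and $\kappa=d^{3/2}$. The complexity is then $d^{5/4}$ up to logarithms. Exact gradients would need about $d^{3/4}$ calls, and accelerated random search without a prior uses about $d^{7/4}$ queries.

The hard instance has parameters $n,B,S\ge1$ and $\beta\in[1/\log d,1/4]$, with $512nB\le d$ and $S\le d/4$. Write $z=(x,y)$, where $y\in\R^{256nB}$ and $x$ consists of the remaining coordinates, of which there are at least $d/2$. The secret $\omega_s=(w_s,\sigma_s)$ consists of a direction and a key. Here $w_1,\dots,w_S$ is a uniformly random orthonormal system in the $x$-space, and the keys $\sigma_s\in\{0,1\}^{nB}$ are uniform and independent of everything else. Let $x_j:=w_j^\top x$. Let $x_{>s}$ be the projection of $x$ onto the orthogonal complement of $w_1,\dots,w_s$, and let $x_{\ge s}:=x_{>s-1}$. Set
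\[
\delta:=S+800\rho^5n,\quad E:=100S\delta,\quad \gamma:=\frac1{300S^2},\quad Y:=\frac\delta{2\rho},\quad \mu:=\frac1{9SE}.
\]
The \emph{chain} is $\Psi:=\smax_\delta(a_1,b_1,\dots,a_S,b_S)$, where
\[
b_s(z):=-x_s-100s\delta,\qquad a_s(z):=b_s(z)-x_s+25\delta+H_{\sigma_s}(y).
\]
The \emph{wall} is $U:=100S(\psi_1+\psi_2)-4E$, where
\begin{align*}
\psi_1(x)&:=\max\Big\{u^\top x-\frac\delta2\|u\|^2:\ \|u\|\le1,\ |w_j^\top u|\le\gamma\text{ for all }j\le S\Big\},\\
\psi_2(y)&:=\rho\,\hub_Y(\|y\|-Y).
\end{align*}
Up to a tiny perturbation and a cutoff far from the origin, the objective is
\begin{align}\label{eq:Phi}
\Phi(z):=F(z)+\frac\mu2\|z\|^2,\qquad F:=\smax_E(U,\Psi).
\end{align}

The pieces $b_s$ form the shifted maximum of Nemirovski \cite{nemirovski}, whose smoothed versions give lower bounds for smooth functions \cite{guzman}. The pieces $a_s$ attach a lock to each link. The extra term $-x_s$ switches that lock off once the link has been passed, so an opened lock cannot cancel the gradient of the current one.

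The wall adapts an idea of Bubeck et al.\ \cite{bubeck}. Ours is steep, so that a direction only slightly correlated with $w_s$ cannot be used to pass link $s$. Without it, a randomized algorithm might pass many links cheaply and then measure their sum with $d$ queries. Peng et al.\ \cite[Appendix H]{peng} exhibit a related shortcut for a nonconvex chain.

The events for Lemma~\ref{lem:bits} are
\begin{equation}\label{eq:events}
\begin{aligned}
M_s(z)&:=\big\{\hat\sigma(y)=\sigma_s\ \text{ or }\ |x_s|>\tfrac12\|x_{\ge s}\|\big\},\\
M_s'(z)&:=\big\{|x_j|>\tfrac\gamma2\|x_{>s}\|\ \text{ for some }j>s\big\}.
\end{aligned}
\end{equation}

\begin{lemma}[Proof in Appendix~\ref{sec:C1}]\label{lem:chain}
$F$ is convex, $CS\rho$-Lipschitz and $C\rho^2$-smooth, and $-5E\le F(0)\le0$. There is a point of norm $3E\sqrt S$ at which $\Phi\le-\frac52E$. If $z$ is $s$-typical, then $\Phi(z)\ge-\frac32E$ and $\|\nabla\Phi(z)\|\ge1/(3\sqrt S)$, and on the ball of radius $\gamma\delta/4$ around $z$, $F$ equals a function $F^{(s)}$ determined by $\omega_{\le s}$.
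\end{lemma}

\begin{lemma}[Proof in Appendix~\ref{sec:C2}]\label{lem:list}
There are lists $\mathcal L_s(z)$ of at most $(d+\|z\|)^C$ unit vectors, determined by $(s,z,\omega_{<s})$, such that if $z$ is $s$-typical, then some $p\in\mathcal L_s(z)$ satisfies
\[
p^\top\nabla\Phi(z)\ge\frac{\beta}{20000\sqrt B}\,\|\nabla\Phi(z)\|.
\]
\end{lemma}

\noindent\textit{Sketch of the proof of Theorem~\ref{thm:main}}. Ignore factors of $\rho$ and logarithms. The instance has condition number $S^2(S+n)$ and a prior of quality $1/B$. By Lemma~\ref{lem:bits}, each of its $S$ links costs $nB$ queries. Take $B=1/D$. If $\kappa\le dD$, take $S=1$ and $n=\kappa$. Otherwise take $n=dD$ and $S=\sqrt{\kappa/(dD)}$. The last two terms in the theorem come from the requirements $S^3\le\kappa$ and $\gamma\ge d^{-1/2}$.

\section{Conclusion and discussion}

We have determined the query complexity of ZO optimization with a weak prior, over a polynomial range of condition numbers. In this range no algorithm improves on the better of PRGF and PARS by more than logarithmic factors. Acceleration begins to pay only at $\kappa\approx dD$, where the query budget first allows a full gradient to be measured.

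The result has the following limits. 1) It is not known to be tight for $\kappa>\min\{(dD)^3,d^{3/2}D\}$. 2) It loses $d^{O(\sqrt D)}$ for constant $D$, and it does not cover $D$ near $1$. 3) It does not capture the factor $\log(1/\varepsilon)$, and its constants are far from practical. 4) Our priors are worst-case vector fields. So the theorems show what a guarantee on cosine similarity can deliver, and a faster method would have to use some further property of its prior.

\appendix

\section{Supplemental materials for Section~\ref{sec:2}}\label{sec:A}

\subsection{Standard facts}

If $w$ is uniform on the unit sphere of an $m$-dimensional space and $v$ is a fixed unit vector, then \cite[Lemma 2.2]{ball}
\begin{align}\label{eq:cap}
\Pr(|w^\top v|>r)\le2e^{-mr^2/2}.
\end{align}
Applying $\hub_a$ to the distance from a closed convex set gives a convex, $1$-Lipschitz and $(1/a)$-smooth function.

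The function $\smax_a$ is convex, nondecreasing and $(1/a)$-smooth, and lies in $[\max_iu_i-a/2,\max_iu_i]$. Its gradient is the maximizing $\lambda$, whose entries we call \emph{weights}. They have the form $\lambda_i=(u_i-r)_+/a$ for a common $r$. Since $\lambda_j\le1$ for all $j$,
\begin{align}\label{eq:active}
\lambda_i>0\quad\Longrightarrow\quad u_i>\max_ju_j-a.
\end{align}
Deleting arguments cannot increase $\smax_a$. Deleting arguments of weight zero changes neither the value nor the other weights.

\subsection{Proof of Proposition~\ref{prop:upper}}

Run each method with one random direction per iteration and step size $1/L$. An iteration then takes at most three queries.

Theorem~2 and Remark~4 of \cite{cheng2021} state that greedy descent satisfies $\E f(z_T)-f^*\le e^{-DT\tau/L}(f(0)-f^*)$ if each search direction has conditional expected squared cosine at least $D$ with the gradient. This holds for PRGF, which projects the gradient onto a subspace containing the prior. It also holds with $k$ priors in the setting of Theorem~\ref{thm:white}.

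For PARS, let $D_t\ge D$ be the squared cosine of the prior at iteration $t$. The theorem in Appendix~C.6 of \cite{cheng2021}, with $\gamma_0=\hat\tau=\tau$, gives $\E f(z_T)-f^*\le2e^{-T\sqrt{\tau\theta}}(f(0)-f^*)$ for any constant parameter
\[
\theta\le\inf_t\frac{D_t+(1-D_t)/(d-1)}{L\,(D_t+(d-1)(1-D_t))}.
\]
The value $\theta=D/(Ld)$ is admissible. Markov's inequality completes the proof.\qed

\section{Supplemental materials for Section~\ref{sec:3}}

\subsection{Proof of Lemma~\ref{lem:bits}}\label{sec:B1}

In this subsection the exponents in $\poly$ may depend on $A$.

\paragraph{A partition of unity.}
We use $d+1$ shifted grids, as in \cite{chan}. Consider the cubes $I=o_I+[0,1]^d$ with $o_I\in\mathbb Z^d+\frac l{d+1}(1,\dots,1)$ for $l=0,\dots,d$. Let $\theta:\R\to[0,1]$ be smooth, compactly supported in $(0,1)$ and equal to $1$ on $[\frac1{2d+2},1-\frac1{2d+2}]$, with first two derivatives at most $\poly$. Put $\theta_I(z):=\prod_i\theta((z-o_I)_i)$.

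Each coordinate of $z$ is at distance less than $\frac1{2d+2}$ from $\mathbb Z+\frac l{d+1}$ for at most one $l$. Hence $\theta_I(z)=1$ for some $I$. The functions $\chi_I:=\theta_I/\sum_{I'}\theta_{I'}$ therefore sum to $1$ and have first two derivatives at most $\poly$. Each point lies in at most $d+1$ of their supports. For $j\ge-1$ let $\chi_{j,I}(z):=\chi_I(2^jz)$.

\paragraph{Expansion of $\Xi_\omega$.}
For $j\ge0$ let $P_{j,I}$ be the second-order Taylor polynomial of $\Xi_\omega$ at $2^{-j}o_I$, and let $P_{-1,I}:=0$. Put $T_j:=\sum_I\chi_{j,I}P_{j,I}$. By Taylor's theorem, $|T_j-\Xi_\omega|\le\poly\cdot8^{-j}$ and $\|\nabla T_j-\nabla\Xi_\omega\|\le\poly\cdot4^{-j}$. Thus, with convergence in $C^1$,
\[
\Xi_\omega=\sum_{j\ge0}(T_j-T_{j-1})=\sum_{j\ge0}\sum_{I,I'}\chi_{j,I}\,\chi_{j-1,I'}\,(P_{j,I}-P_{j-1,I'}).
\]
A term vanishes unless $2^{-j}I$ meets $2^{1-j}I'$ and $\|2^{-j}o_I\|\le2d^A$. Keep only such triples $(j,I,I')$. For them, the derivatives of order $i\le2$ of $P_{j,I}-P_{j-1,I'}$ at $2^{-j}o_I$ are at most $\poly\cdot2^{-j(3-i)}$. For $j\ge1$ this is Taylor's theorem. For $j=0$ it holds because $\Xi_\omega$ has $C^2$ norm at most $\poly$. So in the monomials $(2^jz-o_I)^{\mathbf a}$ with $|\mathbf a|\le2$, this polynomial has coefficients at most $\poly\cdot8^{-j}$. For $\iota=(j,I,I',\mathbf a)$ define
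\[
\phi_\iota(z):=\epsilon\,5^{-j}\chi_{j,I}(z)\chi_{j-1,I'}(z)(2^jz-o_I)^{\mathbf a},
\]
where $\epsilon=1/\poly$ is chosen below. Then $\Xi_\omega=\sum_\iota c_\iota(\omega)\phi_\iota$ with $|c_\iota(\omega)|\le\poly\cdot(5/8)^j$. At each scale $j$, a point lies in the supports of at most $(d+1)^4$ of the $\phi_\iota$. Therefore
\begin{align}\label{eq:local}
\sum_{\iota:\ z\in\operatorname{supp}\phi_\iota}c_\iota(\omega)^2\le\poly\qquad\text{for all }z,\omega.
\end{align}

\paragraph{The perturbation.}
Let $\xi:=\sum_\iota\zeta_\iota\phi_\iota$ with independent standard Gaussians $\zeta_\iota$. The logarithm of the number of indices at scale $j$ is at most $(j+1)\poly$. So the expected maximum of $|\zeta_\iota|$ at that scale is at most $\sqrt{j+1}\,\poly$. Each $\phi_\iota$ has $C^2$ norm at most $\epsilon\,\poly\cdot(4/5)^j$. By the overlap bound, the series converges in $C^2$ almost surely, and $\E\|\xi\|_{C^2}\le\epsilon\,\poly$ with a polynomial that does not depend on $\epsilon$. Markov's inequality gives Eq.~\eqref{eq:small} for a suitable $\epsilon=1/\poly$.

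\paragraph{The law of the replies.}
Assume $N\ge1$ and fix the random seed of the algorithm. There are at most $d^2$ queries. Each returns two numbers of the form $\langle\ell,c(\omega)+\zeta\rangle$, where $\ell$ is the square-summable sequence $(\phi_\iota(z))_\iota$ or $(\nabla\phi_\iota(z)^\top v)_\iota$. Apply Gram--Schmidt to these sequences in order, obtaining $e_1,e_2,\dots$. If a sequence lies in the span of the earlier ones, its reply is redundant, and we take for $e_i$ a fresh dummy coordinate on which $c=0$ and $\zeta$ is standard Gaussian. The numbers $\eta_i:=\langle e_i,c(\omega)+\zeta\rangle$ then determine the numerical replies.

Given $\omega$ and $\eta_{<i}$, the vector $e_i$ is fixed and orthogonal to its predecessors. Hence $\eta_i$ has conditional density $\varphi(\eta_i-m_i)$, where $\varphi$ is the standard Gaussian density and $m_i:=\langle e_i,c(\omega)\rangle$. The mean $m_i$ is a linear combination of the values and directional derivatives of $\Xi_\omega$ at the queries made so far, with coefficients determined by those queries. Also, $e_i$ involves only dummy indices and indices whose supports contain a queried point. So Eq.~\eqref{eq:local} gives $|m_i|\le m_*$ for some $m_*=\poly$.

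\paragraph{The first failure.}
Say that a query in batch $s$ \emph{fails} if its point is not $s$-typical. Fix a time $t$ in batch $s$. If no earlier query fails, the run so far is described by a \emph{record} $\mathbf r=(\eta_1,\dots,\eta_{2t-2},l_1,\dots,l_{t-1})$, where $l_{t'}$ is the first position of the $t'$-th prior in its list from (ii). Any record, together with $\omega_{<s}$, determines query points $z_1,\dots,z_t$.

For an arbitrary record, compute $\tilde m_i$ and $\tilde l_{t'}$ in the same way as $m_i$ and $l_{t'}$, but using at each query the fixed function from (i) for its batch. Put $\tilde l_{t'}=1$ if the resulting vector is not in the list. Then
\[
\pi(\mathbf r\mid\omega_{\le s}):=\prod_{i\le2t-2}\varphi(\eta_i-\tilde m_i)\prod_{t'<t}\mathbf 1[l_{t'}=\tilde l_{t'}]
\]
is a probability density on records. Its factors from batches before $s$ depend on $\omega$ only through $\omega_{<s}$. On the set $\mathcal R(\omega)$ of records with no failure before time $t$, we have $\tilde m_i=m_i$, and $\pi$ is the true density given $\omega$. So the probability that query $t$ is the first to fail is at most
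\[
\E\int\pi(\mathbf r\mid\omega_{\le s})\,\mathbf 1[M_s'(z_t)]\,d\mathbf r+\E\int_{\mathcal R(\omega)}\pi(\mathbf r\mid\omega_{\le s})\,\mathbf 1[M_s(z_t)]\,d\mathbf r.
\]
Conditioning on $\omega_{\le s}$ bounds the first term by $d^{-3}$.

In the second term, consider the factors from batch $s$. Bound each indicator by $1$, and each Gaussian factor by $\sup_{|m|\le m_*}\varphi(\eta_i-m)$, whose integral is at most $1+m_*$. Then extend the integral to all records. The resulting density depends only on $\omega_{<s}$ and has total mass at most $((1+m_*)^2d^A)^N\le e^{K/2}$ if $c_A$ is small. Conditioning on $\omega_{<s}$ bounds the second term by $e^{-K/2}$. This is at most $d^{-3}$, since $N\ge1$ and we may take $c_A\le1/6$. Summing over $t$ gives a failure probability of at most $2/d$.\qed

\subsection{Proof of Lemma~\ref{lem:lock}}\label{sec:B2}

We need two ingredients. The first is a Euclidean analogue of Schulman's tree codes \cite{schulman}.

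\begin{lemma}\label{lem:tree}
There are $256n\times n$ matrices $V_\sigma$, $\sigma\in\{0,1\}^n$, with orthonormal columns, whose $j$-th column depends only on the first $j$ bits of $\sigma$, and with the following property. If the longest common prefix of $\sigma\ne\sigma'$ has length $i$, then $|u^\top u'|\le1/2$ for all unit vectors $u$ and $u'$ in the spans of the last $n-i$ columns of $V_\sigma$ and $V_{\sigma'}$ respectively.
\end{lemma}
\begin{proof}
Going down the binary tree, give each node an independent uniform unit vector orthogonal to those of its ancestors. Given their common prefix, the remaining columns of two paths are independent uniform orthonormal systems in a space of dimension at least $255n$. The supremum of $|u^\top u'|$ is at most twice its maximum over $1/4$-nets of coefficient vectors, each of size at most $9^n$ \cite[Sections 4.2 and 4.4]{vershynin}. By Eq.~\eqref{eq:cap}, the total failure probability is at most $4^n\cdot81^n\cdot2e^{-255n/32}<1$.
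\end{proof}

The second is a triangular system with power-law entries. Its angle estimate is an elementary relative of the Helson--Szeg\H{o} theorem on the angle between past and future \cite{helson}. Let $\nu:=\beta n^{-\beta}/2=9/\rho$.

\begin{lemma}\label{lem:tri}
There are $g_1,\dots,g_n\in\R^n$ of norm at most $1$, with $g_l$ supported on the coordinates $\ge l$, such that the following holds for each $j\le n$. If $g$ is a convex combination of $g_1,\dots,g_j$, and $g'$ is its projection onto the first $j$ coordinates, then $\|g'\|\ge\max\{\nu,\beta\|g\|/5\}$.
\end{lemma}
\begin{proof}
Let $\alpha_i:=i^{-1/2-\beta}$ and $(g_l)_i:=\sqrt\beta\,\alpha_{i-l+1}$ for $i\ge l$. Then $\|g_l\|^2\le\beta(1+\frac1{2\beta})\le1$. Write $g=\sum_{i=1}^j\lambda_ig_{j+1-i}$, and put $\pi_r:=2^{-\beta r}\sum_{2^r\le i<2^{r+1}}\lambda_i$.

Let $i\le i'$. The first $j$ coordinates contribute at least $\beta i\alpha_{i'}^2$ to $g_{j+1-i}^\top g_{j+1-i'}$. If $i,i'\in[2^r,2^{r+1})$, this is at least $\beta4^{-\beta r}/3$. All entries are nonnegative, so
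\[
\|g'\|^2\ge\frac\beta3\sum_r\pi_r^2.
\]
The other coordinates contribute at most
\[
\beta\Big(\alpha_{i'}\sum_{t\le i'}\alpha_t+\sum_{t>i'}\alpha_t^2\Big)\le\beta\Big(4+\frac1{2\beta}\Big)(i')^{-2\beta}\le2(i')^{-2\beta}.
\]
The matrix $(2^{-\beta|r-r'|})$ has row sums at most $4/\beta$. Hence
\[
\|g-g'\|^2\le2\sum_{r,r'}\pi_r\pi_{r'}2^{-\beta|r-r'|}\le\frac8\beta\sum_r\pi_r^2\le\frac{24}{\beta^2}\|g'\|^2,
\]
which gives $\|g\|\le5\|g'\|/\beta$. Finally, $\sum_r2^{\beta r}\pi_r=1$ and $\sum_{2^r\le n}4^{\beta r}\le n^{2\beta}/\beta$. By Cauchy--Schwarz, $\sum_r\pi_r^2\ge\beta n^{-2\beta}$, and so $\|g'\|\ge\nu$.
\end{proof}

\paragraph{Construction.}
Let
\[
J_0(u):=\max\Big\{0,\ \max_{l\le n}\big(g_l^\top u+3(n+1-l)\big)\Big\},\qquad J(u):=\min_{u'}\Big(J_0(u')+\frac12\|u-u'\|^2\Big).
\]
The Moreau envelope $J$ is convex, nonnegative, $1$-Lipschitz and $1$-smooth, with $J(0)\le3n$. Its gradient at $u$ is a subgradient of $J_0$ at a point $u'$ with $\|u'-u\|\le1$. Let $\Delta_\sigma(y):=\|y-V_\sigma V_\sigma^\top y\|$ and define
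\[
h_\sigma(y):=\frac1\nu\Big(J(V_\sigma^\top y)+8\,\hub_{\nu/4}(\Delta_\sigma(y))\Big).
\]
This function has the stated convexity, Lipschitz constant, smoothness and bound at $0$. Its gradient is a sum of two orthogonal vectors:
\begin{equation}\label{eq:gradh}
\begin{gathered}
\nu\nabla h_\sigma(y)=V_\sigma g+\phi\cdot\overline{y-V_\sigma V_\sigma^\top y},\\
g:=\nabla J(V_\sigma^\top y),\qquad \phi:=8\min\{1,4\Delta_\sigma(y)/\nu\}.
\end{gathered}
\end{equation}

Let $\hat\sigma=\hat\sigma(y)$ be the first key minimizing $\Delta_\sigma(y)$. For $0\le j\le n$, let $y_{(j)}$ be $y$ minus its projection onto the first $j$ columns of $V_{\hat\sigma}$. The list $\mathcal P(y)$ consists of the following vectors, whenever they are defined.
\begin{enumerate}[(P1)]
\item $\overline y$ and $\overline{\nabla h_{\hat\sigma}(y)}$.
\item For each interval $[2^l,2^{l+1})$, $l\in\mathbb Z$, that meets $[\nu^2/4,\|y\|]$, the vector $\overline{y_{(j)}}$ with the least $j$ such that $\|y_{(j)}\|$ lies in the interval.
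\item Let $j_0$ be the least $j<n$ with $\|y_{(j)}\|<\nu/2$. Let $\hat u$ be the projection of $V_{\hat\sigma}^\top y$ onto the first $j_0$ coordinates, and $\hat g'$ the projection of $\nabla J(\hat u)$ onto the first $j_0+1$ coordinates. Include $V_{\sigma'}\overline{\hat g'}$ for every $\sigma'$ that shares its first $j_0$ bits with $\hat\sigma$. These are at most two distinct vectors.
\end{enumerate}
The list has the stated size.

\paragraph{Proof of (a).}
Let $\sigma\ne\hat\sigma$, and let $i<n$ be the length of their longest common prefix. Let $r$ and $\hat r$ be the norms of the projections of $y_{(i)}$ onto the last $n-i$ columns of $V_\sigma$ and of $V_{\hat\sigma}$. The choice of $\hat\sigma$ gives $r\le\hat r$, and Lemma~\ref{lem:tree} gives $r^2+\hat r^2\le\frac32\|y_{(i)}\|^2$. Since $\Delta_\sigma^2=\|y_{(i)}\|^2-r^2$,
\begin{align}\label{eq:dist}
\tfrac12\|y_{(i)}\|\le\Delta_\sigma\le\|y_{(i)}\|.
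\end{align}
If $\Delta_\sigma\ge\nu/4$, then $\phi=8$ and (a) holds. Suppose $\Delta_\sigma<\nu/4$. Then $j_0$ is defined and $j_0\le i$. The vector $u=V_\sigma^\top y$ agrees with $\hat u$ in its first $j_0$ coordinates, and $\|u-\hat u\|\le\|y_{(j_0)}\|<\nu/2$. So the coordinates of $u'$ beyond $j_0$ have norm less than $3/2$. At $u'$, piece $j_0+1$ of $J_0$ exceeds $3(n-j_0)-3/2$, while all later pieces and the constant $0$ lie below this number. Thus $g$ is a convex combination of $g_1,\dots,g_{j_0+1}$. By Lemma~\ref{lem:tri}, its projection $g'$ onto the first $j_0+1$ coordinates satisfies
\begin{align}\label{eq:floor}
\|g'\|\ge\max\{\nu,\beta\|g\|/5\},\qquad\|\hat g'-g'\|<\nu/2,
\end{align}
where the second bound uses the smoothness of $J$. The first bound proves (a).

\paragraph{Proof of (b).}
Let $G:=\|\nabla h_\sigma(y)\|\ge1$. We first find $p\in\mathcal P(y)$ with $p^\top\nabla h_\sigma(y)\ge\beta G/90$. If $\sigma=\hat\sigma$, use (P1). Otherwise there are two cases.

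\textbf{Case 1: $\phi\ge8\|g\|$.} Then $\Delta_\sigma\ge\nu^2/4$, because $\Delta_\sigma<\nu/4$ implies $\|g\|\ge\nu$. By Eq.~\eqref{eq:dist}, (P2) contains some $p=\overline{y_{(j)}}$ with $j\le i$ and $\|y_{(j)}\|\le2\|y_{(i)}\|\le4\Delta_\sigma$. Since $y_{(j)}^\top(y-V_\sigma V_\sigma^\top y)=\Delta_\sigma^2$, Eq.~\eqref{eq:gradh} gives
\[
\nu\,p^\top\nabla h_\sigma(y)\ge\phi/4-\|g\|\ge\phi/8\ge\nu G/9.
\]

\textbf{Case 2: $\phi<8\|g\|$.} Then $\Delta_\sigma<\nu/4$ and $\nu G\le9\|g\|$. Take $p=V_\sigma\overline{\hat g'}$ from (P3). By Eq.~\eqref{eq:floor},
\[
\nu\,p^\top\nabla h_\sigma(y)=\overline{\hat g'}^\top g'\ge\|g'\|/2\ge\beta\|g\|/10\ge\nu\beta G/90.
\]

Now add the term $ty$. If $t\|y\|\le\beta G/180$, the same $p$ gives an inner product of at least $\beta G/180$, which suffices. Otherwise
\[
t\|y\|^2\ge\frac{\beta^2}{180^2\,t_0}\ge\rho n\ge2h_\sigma(0),
\]
where we used $\beta\rho\ge18$. Convexity and $h_\sigma\ge0$ give $y^\top\nabla h_\sigma(y)\ge-h_\sigma(0)$. Hence
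\[
\overline y^\top(\nabla h_\sigma(y)+ty)\ge t\|y\|/2\ge\beta(G+t\|y\|)/400.\qed
\]

\subsection{Preparing an objective for Lemma~\ref{lem:bits}}\label{sec:B3}

Both theorems start from a function $\Phi=F+\frac\mu2\|\cdot\|^2$. Here $F$ is convex and $L_F$-smooth, and $L_F$, $|F(0)|$, $1/\mu$ and the Lipschitz constant of $F$ are at most $P=\poly$. Let $R:=d^b$ for a sufficiently large absolute constant $b$. Let $\tilde F(z)$ be the mean of $F$ over the ball of radius $1/R$ around $z$. Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define
\[
\Xi(z):=\chi(\|z\|/R)\,\tilde F(z),\qquad f_0(z):=\Xi(z)+\xi(z)+\frac\mu2\|z\|^2.
\]
The function $\tilde F$ is convex and $L_F$-smooth. Its Hessian is the mean over a ball of a bounded function, so it is $CPRd$-Lipschitz. Thus $\Xi$ meets the hypothesis of Lemma~\ref{lem:bits} for a large absolute constant $A\ge b$, and we take $\xi$ from that lemma. The quadratic term is known, so querying $f_0$ is equivalent to querying $\Xi+\xi$.

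The product rule gives $\|\nabla\Xi\|\le CP$ and $\|\nabla^2\Xi-\chi\nabla^2\tilde F\|\le CP/R$. When Eq.~\eqref{eq:small} holds, we therefore have:
\begin{enumerate}[(F1)]
\item $f_0$ is $\frac\mu2$-strongly convex and $(L_F+2\mu)$-smooth.
\item For $\|z\|\le R$, both $|f_0-\Phi|$ and $\|\nabla f_0-\nabla\Phi\|$ are at most $2P/R$. By the choice of $b$, this is smaller than any prescribed inverse polynomial in $d$.
\item For $\|z\|>R$, we have $\|\nabla f_0(z)-\mu z\|\le CP\le\mu R/4$. Hence $\overline z^\top\nabla f_0(z)\ge\frac12\|\nabla f_0(z)\|\ge1$ and $f_0(z)>f_0(0)$.
\end{enumerate}

\paragraph{Common parameters.}
Let $c_1:=10^{-10}$, assume $D\le c_1/16$, and put
\[
\beta_*:=\max\{1/\log d,\ \sqrt{D/c_1}\},\qquad\rho_*:=18d^{\beta_*}\log d.
\]
For $\beta=\beta_*$ and $n\le d$ we have $\rho\le\rho_*=d^{O(\sqrt D)}\log^{O(1)}d$. Below, $\gtrsim$ hides factors of this form.

\subsection{Proof of Theorem~\ref{thm:white}}\label{sec:B4}

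Let $\beta\in[\beta_*,1/4]$ and $512nB\le d$. Write $z=(x,y)$ with $y\in\R^{256nB}$. For a uniform key $\sigma\in\{0,1\}^{nB}$, apply Appendix~\ref{sec:B3} with $F(z)=H_\sigma(y)$ and $\mu=t_0$.

\paragraph{The priors.}
For $\|z\|>R$ use $\overline z$. For $\|z\|\le R$ use $\overline x$ and, in each block $b$, the list $\mathcal P(\sqrt By^b)$ together with the normalized $b$-th block of $\nabla H_{\hat\sigma(y)}(y)+\mu y$. These are at most $C_2B\log d$ vectors, for an absolute constant $C_2$, and none depends on $\sigma$.

Let $\|z\|\le R$. In a block whose guess is right, the last vector is parallel to that block of $\nabla\Phi$. In any other block, Lemma~\ref{lem:lock} supplies a vector with cosine at least $\beta/400$. Summing over the blocks, the projection of $\nabla\Phi(z)$ onto the span of the priors has norm at least $\frac\beta{400}\|\nabla\Phi(z)\|\ge2\sqrt D\|\nabla\Phi(z)\|$.

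\paragraph{The objective.}
We remove the perturbation near the minimizer $z^*$ of $\Phi$, which has norm at most $\rho/\mu$. If $\hat\sigma(y)\ne\sigma$, Lemma~\ref{lem:lock} gives $\|\nabla\Phi(z)\|\ge g_0:=\beta/(400\sqrt B)$, and so $\|z-z^*\|\ge r_0:=g_0/(2\rho^2)$. Define
\[
f(z):=f_0(z)+\chi(2\|z-z^*\|/r_0)\,(\Phi(z)-f_0(z)).
\]
Then $f=\Phi$ within distance $r_0/2$ of $z^*$, and $f$ has the same value and gradient as $f_0$ wherever $\hat\sigma(y)\ne\sigma$.

Assume Eq.~\eqref{eq:small}. By (F2), the Hessian of $f$ is almost everywhere a convex combination of those of $f_0$ and $\Phi$, up to an error of at most $\mu/4$. So $f$ is $\frac\mu4$-strongly convex and $3\rho^2$-smooth, and its condition number is at most $1200\rho^5n$. At distance at least $r_0/2$ from $z^*$ we have $\|\nabla\Phi\|\ge\mu r_0/2$. Hence (F2) and (F3) show that the priors have the required quality for $f$ at every point.

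\paragraph{The lower bound.}
We have $f(0)-f^*\le\rho n$. If $\hat\sigma(y)\ne\sigma$, then $\|\nabla f(z)\|\ge g_0/2$, and so $f(z)-f^*\ge g_0^2/(24\rho^2)$. The ratio of the two gaps is at least $c/(\rho^5d)$, which exceeds $d^{-3}$ because $\rho\le18d^{1/4}\log d$. A successful output must therefore satisfy $\hat\sigma(y)=\sigma$.

Apply Lemma~\ref{lem:bits} and Remark~\ref{rem:change} with $S=1$, $M_1(z)=\{\hat\sigma(y)=\sigma\}$, $M_1'(z)=\emptyset$, $K=nB/2$ and a constant field $p_\omega$. Count the output as a last query. An algorithm with fewer than $N=\lfloor c_AnB/(2\log d)\rfloor$ queries outputs a point with $\hat\sigma(y)=\sigma$ with probability at most $0.1$. A correct algorithm would do so with probability at least $0.99\cdot\frac23$. Hence $N$ queries are necessary.

Take $B=\lfloor\min\{k/(C_2\log d),d/512\}\rfloor$, and pad the priors to $k$ vectors. If $\kappa\ge1200\rho_*^5$, take $\beta=\beta_*$ and $n=\lfloor\min\{\kappa/(1200\rho_*^5),d/(512B)\}\rfloor$. Otherwise take $\beta=1/4$ and $n=1$, which is admissible for $\kappa\ge C$. In both cases $nB\gtrsim\min\{k\kappa,d\}$.\qed

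\section{Supplemental materials for Section~\ref{sec:4}}

\subsection{Proof of Lemma~\ref{lem:chain}}\label{sec:C1}

\paragraph{Regularity.}
All pieces are convex and $\smax$ is convex and nondecreasing, so $F$ is convex. If a map $u$ has Jacobian norm at most $G$ and $L'$-smooth components, then $\smax_a\circ u$ is $(G^2/a+L')$-smooth. For $\Psi$ we have $G^2\le5+\rho^2S$. Since $\delta\ge S$, the function $\Psi$ is $7\rho^2$-smooth, and it is $3\rho$-Lipschitz. The function $\psi_1$ is $1$-Lipschitz and $(1/\delta)$-smooth, and $\psi_2$ is $\rho$-Lipschitz and $(2\rho^2/\delta)$-smooth. So $U$ is $200S\rho$-Lipschitz and $200\rho^2$-smooth. As $E\ge100S^2$, it follows that $F$ is $C\rho^2$-smooth and $CS\rho$-Lipschitz.

\paragraph{Values.}
We have $U(0)=-4E$ and $\Psi(0)\le0$, which bounds $F(0)$. At $z^\circ=(3E\sum_jw_j,0)$ we have $a_s\le b_s\le-3E$ and $\psi_1\le3ES\gamma=\delta$, so $U\le-3E$. Since $\frac\mu2\|z^\circ\|^2=E/2$, we get $\Phi(z^\circ)\le-\frac52E$.

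\paragraph{The wall hides later directions.}
Define $\psi_1^{(s)}$ like $\psi_1$, keeping only the constraints with $j\le s$. Let $\Psi^{(s)}:=\smax_\delta(a_1,b_1,\dots,a_{s-1},b_{s-1},a_s)$, and build $F^{(s)}$ from these two functions as in Eq.~\eqref{eq:Phi}. By the triangle inequality, every point within distance $\gamma\delta/4$ of an $s$-typical point satisfies
\begin{align}\label{eq:region}
|x_s|\le\|x_{>s}\|+\delta,\qquad|x_j|\le\gamma\max\{\delta,\|x_{>s}\|\}\quad(j>s).
\end{align}
Fix a point satisfying Eq.~\eqref{eq:region}. A Lagrange multiplier for the constraint $\|u\|\le1$ shows that the maximizer defining $\psi_1^{(s)}$ is
\begin{align}\label{eq:gradpsi}
\nabla\psi_1^{(s)}(x)=\frac{x_{>s}}\vartheta+\sum_{j\le s}\clip(x_j/\vartheta)\,w_j
\end{align}
for some $\vartheta\ge\delta$, where $\clip$ is the projection onto $[-\gamma,\gamma]$. Its norm is at most $1$, so $\vartheta\ge\|x_{>s}\|$. By Eq.~\eqref{eq:region} it also satisfies the constraints with $j>s$. Hence $\psi_1(x)=\psi_1^{(s)}(x)\ge\|x_{>s}\|-\delta/2$.

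Put $\psi:=\psi_1(x)+\psi_2(y)$; both summands are nonnegative. We have $H_{\sigma_j}(y)\le\rho n+\rho\|y\|$ and $\psi_2(y)\ge\rho\|y\|-\frac34\delta$. Therefore
\begin{align}\label{eq:bounds}
|x_j|\le\psi+\tfrac32\delta\quad(j\ge s),\qquad0\le H_{\sigma_j}(y)\le\psi+\delta\quad(j\le S).
\end{align}

\paragraph{The chain hides later links.}
We distinguish two cases.

\textbf{Case 1: $\psi>6\delta$.} By Eq.~\eqref{eq:bounds}, $a_j,b_j\le3\psi$ for all $j\ge s$. If none of these pieces has positive weight in $\Psi$, then $\Psi=\Psi^{(s)}$ and $a_s$ has weight zero. If one of them does, Eq.~\eqref{eq:active} gives
\[
\Psi^{(s)}\le\Psi<3\psi+\delta<100S\psi-5E=U-E,
\]
so the chain has weight zero in both $F$ and $F^{(s)}$. In either situation $F=F^{(s)}\ge U-E/2>0$.

\textbf{Case 2: $\psi\le6\delta$.} By Eq.~\eqref{eq:bounds},
\[
9\delta\le a_s+100s\delta\le49\delta,\qquad b_j+100s\delta\le8\delta\ \ (j\ge s),\qquad a_j+100s\delta\le0\ \ (j>s).
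\]
By Eq.~\eqref{eq:active}, the pieces deleted in $\Psi^{(s)}$ have weight zero. Hence $F=F^{(s)}\ge a_s-\delta/2-E/2\ge-\frac32E$. Moreover, suppose $a_s$ has positive weight, and let $j<s$. Then $b_j<a_s+\delta$, which forces $x_j>50\delta$. Thus $a_j-b_j<-17\delta$, and $a_j$ has weight zero.

Let $\lambda$ be the weight of $a_s$ in $\Psi^{(s)}$ times the weight of $\Psi^{(s)}$ in $F^{(s)}$. It is zero in Case~1, so we have also shown that
\begin{align}\label{eq:off}
\lambda>0\quad\Longrightarrow\quad a_1,\dots,a_{s-1}\text{ have weight zero in }\Psi^{(s)}.
\end{align}

Finally, $\Phi(z)-\min\Phi\ge E$ at an $s$-typical point. Strong convexity then gives $\|\nabla\Phi(z)\|^2\ge2\mu E\ge1/(9S)$.\qed

\subsection{Proof of Lemma~\ref{lem:list}}\label{sec:C2}

Let $z$ be $s$-typical, $g:=\nabla\Phi(z)$ and $H:=H_{\sigma_s}$. By Lemma~\ref{lem:chain} we may compute $g$ from $F^{(s)}$. Let $\alpha$ be the weight of the wall in $F^{(s)}$, let $\lambda_j,\lambda_j'$ be the weights of $a_j,b_j$ in $\Psi^{(s)}$, and put $\varkappa:=100S\alpha/\vartheta$. By Eq.~\eqref{eq:gradpsi},
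\begin{align}\label{eq:split}
g=\hat g-(\varkappa r+2\lambda)(w_s,0)+\lambda\,(0,\nabla H(y)),
\end{align}
where $r:=x_s-\vartheta\,\clip(x_s/\vartheta)$ satisfies $|r|\le|x_s|\le\frac12\|x_{\ge s}\|$, and
\[
\hat g:=\mu z+100S\alpha\Big(\frac{x_{\ge s}}\vartheta+\sum_{j<s}\clip(x_j/\vartheta)w_j,\ \nabla\psi_2(y)\Big)+(1-\alpha)\sum_{j<s}(\lambda_j\nabla a_j+\lambda_j'\nabla b_j).
\]
Given $z$ and $\omega_{<s}$, the vector $\hat g$ is a function of just three numbers: $\alpha$, $1/\vartheta$ and $a_s(z)$. These numbers, and the Lipschitz constant of this function, are bounded by $(d+\|z\|)^C$. A grid of parameter values therefore yields a set of at most $(d+\|z\|)^C$ vectors, determined by $(s,z,\omega_{<s})$, one of which lies within $1/(48\sqrt S)\le\|g\|/16$ of $\hat g$.

Let $\mathcal L_s(z)$ consist of the normalizations of these vectors, of $(\overline{x_{\ge s}},0)$ and $(0,\overline y)$, and of the lists $\mathcal P(\sqrt By^b)$ placed in their blocks. Put
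\[
A_1:=\varkappa\|x_{\ge s}\|,\qquad A_2:=\lambda(2+\|\nabla H(y)\|).
\]
By Eq.~\eqref{eq:split}, $\|g-\hat g\|\le A_1/2+A_2$.

\textbf{Case 1: $A_1<\|g\|/4$ and $A_2<\|g\|/16$.} Some grid vector lies within $\|g\|/4$ of $g$. Its cosine with $g$ is at least $1/2$.

\textbf{Case 2: $A_1\ge\|g\|/4$ and $A_2<\|g\|/16$.} The component of the $x$-part of $g$ orthogonal to $w_1,\dots,w_{s-1}$ is $(\mu+\varkappa)x_{\ge s}-(\varkappa r+2\lambda)w_s$. Since $|w_s^\top\overline{x_{\ge s}}|\le1/2$,
\[
(\overline{x_{\ge s}},0)^\top g\ge A_1-\tfrac12(A_1/2+A_2)\ge\|g\|/8.
\]

\textbf{Case 3: $A_2\ge\|g\|/16$.} Then $\lambda\ge\|g\|/(48\rho)\ge1/(144\rho\sqrt S)$. By Eq.~\eqref{eq:off}, no earlier lock contributes to $g$. As $\nabla\psi_2(y)$ is a nonnegative multiple of $y$, the $y$-part of $g$ is $\lambda(\nabla H(y)+ty)$ for some $t\ge0$. If $\|y\|\le Y$, then $\nabla\psi_2(y)=0$ and $t=\mu/\lambda\le\rho/\delta\le t_0$.

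Suppose first that $t>t_0$. Then $\|y\|>Y\ge4\rho/t_0$, and so $(0,\overline y)^\top g\ge3\rho\lambda\ge A_2\ge\|g\|/16$.

Suppose now that $t\le t_0$. Choose the block $b$ that maximizes $G_b:=\|\nabla h_{\sigma_s^b}(\sqrt By^b)\|$. Then $G_b\ge\|\nabla H(y)\|$ by Eq.~\eqref{eq:H}. Also $G_b\ge1$ by Lemma~\ref{lem:lock}(a), since $\hat\sigma(y)\ne\sigma_s$. Block $b$ of $g$ equals
\[
\frac\lambda{\sqrt B}\Big(\nabla h_{\sigma_s^b}(\sqrt By^b)+t\sqrt By^b\Big).
\]
By Lemma~\ref{lem:lock}(b), some $p$ in the list satisfies
\[
p^\top g\ge\frac{\lambda\beta G_b}{400\sqrt B}\ge\frac{\beta A_2}{1200\sqrt B}\ge\frac{\beta\|g\|}{20000\sqrt B}.\qed
\]

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:C3}

Suppose that the parameters satisfy $\beta\in[1/\log d,1/4]$ and
\begin{equation}\label{eq:params}
\begin{gathered}
512nB\le d,\qquad BD\le c_1\beta^2,\qquad S\le c_3(d/\log d)^{1/4},\\
C_3\rho^7\max\{S^3,S^2n\}\le\kappa,
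\end{gathered}
\end{equation}
for suitable absolute constants $c_3$ and $C_3$. Apply Appendix~\ref{sec:B3} to Eq.~\eqref{eq:Phi}, and take $f=f_0$. When Eq.~\eqref{eq:small} holds, (F1) and Lemma~\ref{lem:chain} bound the condition number of $f$ by $C\rho^2S^2\delta\le\kappa$.

\paragraph{The prior.}
For $\|z\|>R$, let $p(z):=\overline z$. For $\|z\|\le R$ with $\|\nabla\Phi(z)\|\ge1/(3\sqrt S)$, let $p(z)$ be the first vector $p$ in the concatenation of $\mathcal L_1(z),\dots,\mathcal L_S(z)$ such that
\[
p^\top\nabla\Phi(z)\ge2\sqrt D\,\|\nabla\Phi(z)\|,
\]
if there is one. At all remaining points let $p(z):=\overline{\nabla f(z)}$, or any fixed unit vector if $\nabla f(z)=0$. When Eq.~\eqref{eq:small} holds, (F2) and (F3) show that $p$ satisfies Eq.~\eqref{eq:prior} everywhere.

\paragraph{The hypotheses of Lemma~\ref{lem:bits}.}
Let $z$ be $s$-typical. Since $1/R\le\gamma\delta/4$, Lemma~\ref{lem:chain} shows that $\Xi(z)$, $\nabla\Xi(z)$ and $\nabla\Phi(z)$ can be computed from $F^{(s)}$, and hence from $\omega_{\le s}$. If $\|z\|\le R$, then Lemma~\ref{lem:list} and $BD\le c_1\beta^2$ show that the search for $p(z)$ ends within $\mathcal L_1(z),\dots,\mathcal L_s(z)$. These lists are determined by $z$ and $\omega_{<s}$, and their total size is at most $d^A$ for large $A$. If $\|z\|>R$, the prior depends only on $z$. Thus (i) and (ii) hold. The last clause in the definition of $p$, which involves $\xi$, is used only at points covered by Remark~\ref{rem:change}.

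Given the earlier directions, each later $w_j$ is uniform on a sphere in dimension at least $d/4$. By Eqs.~\eqref{eq:events}, \eqref{eq:cap} and \eqref{eq:params},
\begin{align*}
\Pr(M_s(z)\mid\omega_{<s})&\le2^{-nB}+2e^{-d/32}\le e^{-nB/2},\\
\Pr(M_s'(z)\mid\omega_{\le s})&\le2Se^{-d\gamma^2/32}\le d^{-3}.
\end{align*}
So Lemma~\ref{lem:bits} applies with $K=nB/2$ and $N=\lfloor c_AnB/(2\log d)\rfloor$.

\paragraph{The lower bound.}
Consider an algorithm with fewer than $SN$ queries. Pad it with dummy queries, and count its output $\hat z$ as query number $SN$. With probability at least $0.9$, the point $\hat z$ is $S$-typical. Suppose this happens and Eq.~\eqref{eq:small} holds. If $\|\hat z\|>R$, then $f(\hat z)>f(0)$ by (F3). Otherwise Lemma~\ref{lem:chain} and (F2) give
\[
f(\hat z)-f^*\ge0.9E,\qquad f(0)-f(\hat z)\le1.6E.
\]
In both cases $f(\hat z)-f^*>\frac13(f(0)-f^*)$. The probability that Eq.~\eqref{eq:small} holds and the algorithm succeeds is therefore at most $0.1$. For a correct algorithm it would be at least $0.99\cdot\frac23$. Hence $Q(d,\kappa,D,\varepsilon)\ge SN$.

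\paragraph{Choice of parameters.}
Let $\kappa':=\kappa/(C_3\rho_*^7)\gtrsim\kappa$. In each case below take $B=\lfloor c_1\beta^2/D\rfloor$. Then $1\le B\le d/512$ and $B\gtrsim1/D$.

If $\kappa'<1$, take $\beta=1/4$ and $n=S=1$. Eq.~\eqref{eq:params} holds because $\kappa\ge C$, and $nB\gtrsim1/D\gtrsim\kappa/D$.

If $\kappa'\ge1$, take $\beta=\beta_*$. When $\kappa'\le d/(512B)$, take $n=\lfloor\kappa'\rfloor$ and $S=1$, so that again $nB\gtrsim\kappa/D$. In these two cases $Q\ge N\ge\lfloor\kappa/(D\Gamma)\rfloor$.

When $\kappa'>d/(512B)$, take
\[
n=\Big\lfloor\frac d{512B}\Big\rfloor,\qquad S=\Big\lfloor\min\big\{\sqrt{\kappa'/n},\ (\kappa')^{1/3},\ c_3(d/\log d)^{1/4}\big\}\Big\rfloor\ge1.
\]
Eq.~\eqref{eq:params} holds. We have $nB\ge d/1024$, so $N\gtrsim d$. We also have $\kappa'/n\ge\kappa'B/d\gtrsim\kappa/(dD)$. Therefore
\[
Q\ge SN\gtrsim\min\Big\{\sqrt{\frac{\kappa d}D},\ d\kappa^{1/3},\ d^{5/4}\Big\}.
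\]
This proves the theorem in all cases.\qed

\end{document}
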